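# Averaging Least Squares Fits from a Finite Buffer: Convergence and a Sharp Spectral Gap

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider approximating a function by $M$ basis functions when the samples are i.i.d., cannot be chosen, and only $N$ of them can be kept. An average of least squares fits to independent sample sets generally misses the best approximation. We show that it converges almost surely, assuming only second moments, if the samples pass through a buffer with a determinantal deletion rule. The same holds with a soft constraint when $N$ exceeds the dimension of its null space. For the unconstrained method with $N=M$, the buffer has spectral gap at least $1/(2K)$, where $K$ is the largest leverage of a sample. The constant is sharp, and for every nonatomic distribution the bound is correct within a factor of two. For finite $K$, this buffer mixes in $O(K\log^2 2K)$ steps from any nonsingular start. For a stationary unconstrained buffer and conditionally centered noise of bounded variance, the mean-square error has the full least squares rate up to a squared logarithm. No bound involves the condition number.

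## I. INTRODUCTION

In channel equalization and camera calibration, an unknown function is learned from a stream whose distribution is fixed by the application. The stream is unlimited, but few samples can be held at once. Jiang, Huang, Wilford and Yu [1] studied this setting. They noted that the least squares fits to successive sample sets do not converge. They asked whether the average of the fits reaches the best approximation [1, Sec. II-D], and how the constrained update [1, Eq. (26)] is related to it. Their analysis then replaces the sample matrix by a fixed preconditioner, whose quality determines the rate.

With independent sample sets, the average can be biased or divergent. This paper keeps the sample matrix as the preconditioner and changes the way samples are discarded.

### A. Main contributions of this paper

First, we show that the constrained update converges to the best approximation when one sample at a time is deleted with a probability proportional to a determinant (Theorem 1). The rule uses no knowledge of the distribution.

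Second, for the unconstrained method with bounded leverage and a nonatomic distribution, we determine the relaxation time of the buffer within a factor of two (Theorem 2). This is the main result. Its proof compares the buffer with an operator on antisymmetric functions whose spectrum is explicit. The comparison also gives mixing times for $N=M$ (Theorem 3).

Finally, we bound the mean-square error of the unconstrained method from a stationary start (Theorem 4). Two of the three bounds allow unbounded leverage.

### B. Related work

Interpolation at points drawn with a squared determinant density is unbiased [2]. Dereziński, Warmuth and Hsu extended this to least squares under *volume sampling* [3], [4]. Lemma 1 below consists of known identities of this kind. Determinants have also been used to weight independent fits [5] and to choose blocks in iterative methods [6], [7]. In particular, regularized block Kaczmarz has the correct limit with determinantal blocks and a biased limit with uniform ones [6].

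On a finite set, our buffer is the known *up-down walk*. For uniform sampling from $n$ points, the theory of log-concave polynomials bounds its relaxation time by $n$ [8], [9]. The closest work is by Anari, Liu and Vuong [10]. They show that a walk adding $O(K)$ points per round mixes in a number of rounds polylogarithmic in $n$. Their result covers all strongly Rayleigh measures. Ours is restricted to volume sampling. In that class it gives the spectral gap with no logarithms and a sharp constant, on general sample spaces. For $N=M$ it also bounds every higher eigenvalue.

The exterior algebra description of determinantal measures is standard [11], and gaps of related walks have been used to certify fermionic states [12]. The new step here is inequality (23). The telescoping in Theorem 4 is inspired by Klartag and Lehec [13].

### C. Organization of the paper

Section II states the problem and Section III gives the method. Section IV contains the analysis and Section V the examples. Proofs are in the Appendix.

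## II. PROBLEM FORMULATION

### A. Theoretical best approximation

The samples $z=(x,y)$ are i.i.d. with law $\rho$ on a standard Borel space. The output $y$ may equal $f(x)$ or may contain noise. We require individual samples to be independent, whereas [1] requires this only of sample sets.

Let $\phi(z)=[\phi_1(x),\dots,\phi_M(x)]^T$. Throughout, we assume that $E(y^2)<\infty$ and that $A=E(\phi\phi^T)$ is finite and positive definite. The best approximation and its residual are

$$\hat u=A^{-1}E(\phi y),\qquad r=y-\phi^T\hat u,\qquad \sigma^2=E(r^2). \tag{1}$$

Thus $E(\phi r)=0$. The excess squared error of a vector $u$ is $\|u-\hat u\|_A^2=(u-\hat u)^TA(u-\hat u)$.

The leverage of a sample and its largest value are

$$\ell(z)=\phi(z)^TA^{-1}\phi(z),\qquad K=\operatorname{ess\,sup}\ell\in[M,\infty]. \tag{2}$$

Neither depends on the choice of basis. We discard a null set so that $\ell\le K$ everywhere.

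### B. Least squares solution

For an unordered collection $S$ of samples, with repetitions allowed, let

$$A_S=\sum_{z\in S}\phi\phi^T,\qquad b_S=\sum_{z\in S}\phi y,\qquad u_S=A_S^{-1}b_S, \tag{3}$$

where $u_S$ is defined when $A_S$ is nonsingular.

### C. Challenges

Let $M=N=1$, $\phi(x)=x$ and $y=1$, with $x$ uniform on $(0,1]$. Then $\hat u=3/2$. Each fit equals $1/x$, so the average of independent fits tends to infinity.

Under the density $3x^2$ the mean of $1/x$ is exactly $3/2$. However, the input density cannot be changed. The correct weighting must come from the length of time for which each sample is kept.

## III. BUFFERED STOCHASTIC APPROXIMATION

Let $C$ be a symmetric positive semi-definite matrix describing a soft constraint, such as the matrix $\gamma D^TD$ of [1]. A buffer $S$ of $N$ samples is *admissible* if $A_S+C$ is nonsingular.

Start from an admissible $S_0$ and any $u^0$. At step $k$, add a fresh sample to $S_{k-1}$ to obtain $U=\{z_0,\dots,z_N\}$. Write $U_{-i}$ for $U$ without $z_i$. Set $S_k=U_{-i}$ with probability

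$$p_i=\frac{\det(A_{U_{-i}}+C)}{\sum_j\det(A_{U_{-j}}+C)}\ \propto\ 1-\phi(z_i)^T(A_U+C)^{-1}\phi(z_i). \tag{4}$$

Then update the coefficients by

$$u^k=u^{k-1}+\frac1k(A_{S_k}+C)^{-1}(b_{S_k}-A_{S_k}u^{k-1}). \tag{5}$$

This is the constrained update of [1] with step size $1/k$. When $C=0$, it is the plain average $u^k=k^{-1}\sum_{j=1}^ku_{S_j}$.

When $C=0$ and $N=M$, each fit is an interpolant. Let $L_1,\dots,L_M$ be the Lagrange functions of the current nodes. A new point $x$ then replaces node $i$ with probability $L_i(x)^2/(1+\sum_jL_j(x)^2)$.

Only the buffer and one vector need to be carried between steps. We make no claim that a step is cheaper than one of recursive least squares.

## IV. CONVERGENCE ANALYSIS

### A. Markov process

Let $P$ be the transition operator of the buffer. For $N\ge\dim\ker C$, define

$$\pi_N(dS)\propto\det(A_S+C)\,\rho^{\otimes N}(dS),\qquad \mathcal E(F)=\langle F,(I-P)F\rangle_{\pi_N}. \tag{6}$$

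We write $\pi=\pi_N$ and $m=N-M+1$.

**Lemma 1.**

*1) The chain is reversible for $\pi$, and $0\preceq P\preceq I$. If $S\sim\pi$ and $U$ is $S$ with one fresh sample added, then $\mathcal E(F)=E\operatorname{Var}(F(S)\mid U)$.*

*2) Under $\pi$, both $(A_S+C)^{-1}$ and $\xi_S=(A_S+C)^{-1}\sum_{z\in S}\phi r$ are integrable, and $E(\xi_S)=0$.*

*3) Let $C=0$. A buffer $S\sim\pi_N$ is the union of $B\sim\pi_M$ and $N-M$ independent samples from $\rho$. Moreover,*

$$u_S=E(u_B\mid S),\qquad E\operatorname{tr}(AA_S^{-1})\le M/m. \tag{7}$$

### B. Almost sure convergence

**Theorem 1.**

*Suppose that $N>\dim\ker C$, or that $C=0$ and $N=M$. If the law of $S_0$ is absolutely continuous with respect to $\pi$, then $u^k\to\hat u$ almost surely.*

The condition on $S_0$ holds for any admissible buffer selected from an initial part of the stream. No moment beyond those of Section II is needed.

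**In the rest of the paper, except in the proofs of Lemma 1 and Theorem 1, we take $C=0$ and $N\ge M$.**

### C. Spectral gap

The relaxation time $t_{\rm rel}$, the reciprocal of the spectral gap, is the smallest constant such that $\operatorname{Var}_\pi F\le t_{\rm rel}\,\mathcal E(F)$ for all $F\in L^2(\pi)$.

Rule (4) and the fitted functions are unchanged by a change of basis. For the analysis we may therefore take $A=I$.

Let $\Lambda^n$ be the space of antisymmetric functions of $n$ samples, with $\|\psi\|^2=\frac1{n!}\int\psi^2d\rho^{\otimes n}$. Extend $\phi_1,\dots,\phi_M$ to an orthonormal basis of $L^2(\rho)$. The determinants formed from $M$ members of this basis are an orthonormal basis of $\Lambda^M$.

Let $\mathcal N$ be the operator that multiplies each such determinant by the number of functions among $\phi_1,\dots,\phi_M$ that it omits. Its eigenvalues are nonnegative integers, and its kernel is spanned by $\omega=\det[\phi_j(z_i)]$. Since $\pi_M=\omega^2\rho^{\otimes M}/M!$, the map $F\mapsto F\omega$ embeds $L^2(\pi_M)$ isometrically in $\Lambda^M$.

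**Lemma 2.**

*If $N=M$ and $K<\infty$, then every $F\in L^2(\pi)$ satisfies*

$$\operatorname{Var}_\pi F\le\langle F\omega,\mathcal N F\omega\rangle\le2K\,\mathcal E(F). \tag{8}$$

**Theorem 2.**

*Let $K<\infty$. Then*

$$t_{\rm rel}\le2K\ \text{ if }N=M,\qquad t_{\rm rel}\le2K+m\ \text{ if }N>M. \tag{9}$$

*If $\rho$ is nonatomic, then $t_{\rm rel}\ge K+m-1$. If $N=M$, then also $t_{\rm rel}\ge\ell(z)$ for every atom $z$ with $0<\rho(\{z\})\ell(z)<1$.*

Section V shows that $2K$ is attained. The lower bounds hold for every chain reversible for $\pi$ that admits one fresh sample per step. Thus, for nonatomic $\rho$, even a rule that knows $\rho$ cannot improve the gap by more than a factor of two.

### D. Mixing time

A spectral gap alone does not control a nearly singular initial buffer. The next lemma shows that the chain soon leaves the most singular buffers.

**Lemma 3.**

*Let $N=M$, $K<\infty$ and $\Theta=100K\log(M+1)$. For every admissible $S_0$ and every $t\ge K\log(100M)$, we have $\det A_{S_t}\ge e^{-M\Theta}\det A$ with probability at least $39/40$.*

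Let $D(\nu)$ be the relative entropy of $\nu$ with respect to $\pi$.

**Lemma 4.**

*Let $N=M$, let $\rho$ be uniform on $n$ points, and let $K$ be any upper bound for $\ell$. If $0<\beta<n/K$, then every law $\nu$ on admissible buffers satisfies*

$$D(\nu P^t)\le e^{-t/R}D(\nu)+\beta K(M+1)^2,\qquad R=K\Big(1+2\log\frac n{\beta K}\Big). \tag{10}$$

**Theorem 3.**

*Let $N=M$ and $K<\infty$.*

*1) If $\rho$ is supported on $n$ points, then*

$$\sum_S\pi(S)\,\chi^2\big(P^t(S,\cdot)\,\|\,\pi\big)\le\exp(Mn\,e^{-t/K})-1. \tag{11}$$

*2) There is an absolute constant $c_0$ such that, for every $\rho$, every admissible $S_0$ and $0<\varepsilon<1$,*

$$\|P^t(S_0,\cdot)-\pi\|_{TV}\le\varepsilon\quad\text{if }\ t\ge c_0K\log^2(2K)\log(2/\varepsilon). \tag{12}$$

### E. Mean-square analysis

Let $V=E(\ell r^2)$. When $V$ is finite, least squares on all of the first $T$ samples has asymptotic variance $V/T$ in the norm $\|\cdot\|_A$. For independent centered noise this is $M\sigma^2/T$.

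**Theorem 4.**

*Let $S_0\sim\pi$ and $T\ge1$.*

*1) Whenever the right side is finite,*

$$E\|u^T-\hat u\|_A^2\le\frac{2V+2\sigma^2E(\ell^2)}T. \tag{13}$$

*2) If $E(r\mid x)=0$ and $E(r^2\mid x)\le\sigma_0^2$, then, with $K=\infty$ allowed,*

$$E\|u^T-\hat u\|_A^2\le\frac{4M\sigma_0^2}T\Big[2+\log\Big(2+\frac{\min(T,2K)}m\Big)\Big]^2. \tag{14}$$

*3) If $s=N-M\ge24K$, then*

$$E\|u^T-\hat u\|_A^2\le\frac{10V+3sM^2\sigma^2e^{-s/(8K)}}T. \tag{15}$$

Bound (13) needs only fourth moments. Under the noise condition of (14), even an average of interpolants has the least squares rate up to a squared logarithm, and the loss is a constant when $m\ge K$. Bound (15) covers arbitrary residuals. Its second term is a polynomially small multiple of $\sigma^2$ when $s$ is a large multiple of $K\log2K$.

When $K<\infty$, a stationary start can be approximated from the stream. Run a buffer of size $M$ for the time in (12), append $N-M$ fresh samples, and then begin averaging. By Lemma 1, the initial law is within $\varepsilon$ of $\pi_N$. Hence $\|u^T-\hat u\|_A^2$ is at most $1/\delta$ times any applicable bound of Theorem 4, with probability at least $1-\delta-\varepsilon$.

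## V. EXAMPLES

### A. Polynomial approximation

For polynomials of degree below $M$ on $[-1,1]$, we have $K=2M-1$ for arcsine inputs and $K=M^2$ for uniform inputs. With $N=M$, the relaxation times lie in $[2M-1,4M-2]$ and $[M^2,2M^2]$ respectively. In exact arithmetic this holds for the monomial basis too, although its condition number is exponential in $M$.

### B. Look-up tables

Let the basis functions be the indicators of $M$ cells, with $\rho$ nonatomic and $N=M$. If the least likely cell has probability $p$, then $K=1/p$. The buffer holds one sample per cell, and an arrival replaces the occupant of its cell with probability $1/2$.

A centered function of the occupant of the least likely cell is an eigenfunction with eigenvalue $1-p/2$. Hence $t_{\rm rel}=2K$.

### C. Spanning trees

Take a connected bridgeless graph with $M+1$ vertices and $n$ edges. Let $\phi$ be the signed incidence vector of a uniform edge, with one coordinate removed. With $N=M$, the buffers are spanning trees. A step adds a random edge and deletes a random edge of the resulting cycle.

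If $R_{\max}$ is the largest effective resistance of an edge, then $K=nR_{\max}$, and Theorem 2 gives

$$nR_{\max}\le t_{\rm rel}\le2nR_{\max}. \tag{16}$$

If the graph is edge-transitive, the relaxation time lies between $M$ and $2M$, however many edges there are.

## VI. CONCLUSION

A determinantal deletion rule lets the sample matrix serve as the preconditioner without changing the limit. For the unconstrained method, leverage governs the speed of the buffer, and conditioning plays no part.

The constant in the gap bound for $N=M$ is sharp. We have not shown that the squared logarithms in (12) and (14) are necessary. For $C\ne0$ we have proved convergence but no rate.

## APPENDIX

We take $A=I$ whenever $C=0$, and write $(n)_j=n(n-1)\cdots(n-j+1)$. We use the standard fact that $\pi_M$ is a determinantal process. Its one-point intensity with respect to $\rho$ is $\ell(z)$, and its two-point intensity is $\ell(z)\ell(z')-(\phi(z)^T\phi(z'))^2$.

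**Proof of Lemma 1.**

Every minor of $A_S+C$ is a multi-affine function of the rank-one matrices $\phi\phi^T$. It is therefore integrable under $\rho^{\otimes N}$. Admissible buffers have positive probability because $A\succ0$ and $N\ge\dim\ker C$.

List $U$ in random order. The joint density of $U$ and the position $i$ of the fresh sample is proportional to $\det(A_{U_{-i}}+C)$. Thus (4) is the conditional law of $S$ given $U$, and $PF=E(E(F\mid U)\mid S)$. This proves part 1).

For $z\in S$, we have

$$\operatorname{adj}(A_S+C)\phi(z)=\operatorname{adj}(A_{S\setminus z}+C)\phi(z).$$

This vector vanishes if $A_S+C$ is singular, since $\phi(z)$ is orthogonal to the kernel. Multiply by $r(z)$, integrate over $z$ first, and use $E(\phi r)=0$. This proves part 2).

For $C=0$, the Cauchy–Binet formula gives $\det A_S=\sum_B\det A_B$, the sum being over $M$-subsets of $S$. This gives the decomposition, and shows that the normalizing constant of $\pi_N$ is $(N)_M$. Cramer's rule and Cauchy–Binet give $(\det A_S)u_S=\sum_B(\det A_B)u_B$, summed over nonsingular $A_B$. Finally, each principal minor of $A_S$ of order $M-1$ has mean $(N)_{M-1}$ under $\rho^{\otimes N}$. Hence $E_\pi\operatorname{tr}A_S^{-1}\le M(N)_{M-1}/(N)_M=M/m$. ∎

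**Proof of Theorem 1.**

We first prove ergodicity. If $\mathcal E(F)=0$, then for almost every $U$ the function $F$ is constant on the admissible sets $U_{-i}$. Take independent $S,S'\sim\pi$. Almost surely, this property holds for every $(N+1)$-subset of their union. The admissible $N$-subsets are those whose vectors, restricted to $\ker C$, have full rank. They are the bases of a matroid, so single exchanges connect them. Thus $F(S)=F(S')$, and $F$ is constant. The ergodic theorem applies under $\pi$, and hence under every absolutely continuous initial law.

Put $W_S=I-(A_S+C)^{-1}C$. The error $e^k=u^k-\hat u$ satisfies

$$e^k=(I-W_{S_k}/k)\,e^{k-1}+\xi_{S_k}/k. \tag{17}$$

The mean of $W_S$ is $\bar W=I-ZC$, where $Z=E_\pi(A_S+C)^{-1}\succ0$. It is similar to a symmetric matrix and has the eigenvalues of $I-C^{1/2}ZC^{1/2}$. These are nonnegative because $C^{1/2}(A_S+C)^{-1}C^{1/2}\preceq I$.

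We claim that they are positive. This is clear if $C=0$. Otherwise, a zero eigenvalue gives a fixed $w\ne0$ such that $v=(A_S+C)^{-1}C^{1/2}w$ satisfies $C^{1/2}v=w$, and hence $A_Sv=0$, for $\pi$-almost every $S$. Let $d=\dim\ker C<N$. With positive probability, the first $d$ samples already make $S$ admissible. These samples and the equation $C^{1/2}v=w$ then determine $v\ne0$. The next sample has $\phi^Tv\ne0$ with positive probability, a contradiction.

The rest is a standard argument for linear recursions [14]. Fix $h>0$ and let $n_j=\lceil e^{jh}\rceil$. Consider sums over $n_j<k\le n_{j+1}$ as $j\to\infty$. The ergodic theorem and summation by parts give

$$\sum W_{S_k}/k\to h\bar W,\qquad \sum\|W_{S_k}\|/k\to hE_\pi\|W_S\|.$$

They also show that the partial sums of $\xi_{S_k}/k$ tend to zero uniformly within the block. Subtracting these partial sums from $e^k$ and expanding the product in (17), we get

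$$e^{n_{j+1}}=\big(I-h\bar W+O(h^2)+o(1)\big)e^{n_j}+o(1).$$

For small $h$ and large $j$, the matrix is a uniform strict contraction in a norm for which $\bar W$ is symmetric. So $e^{n_j}\to0$. Within a block, $\|e^k\|\le O(1)\|e^{n_j}\|+o(1)$. ∎

**Proof of Lemma 2.**

The first inequality holds because $\mathcal N\succeq I$ on the orthogonal complement of $\omega$.

For $g\in L^2(\rho)$, define $c(g):\Lambda^n\to\Lambda^{n+1}$ and its adjoint $a(g)$ by

$$(c(g)\psi)(U)=\sum_{i=0}^n(-1)^ig(z_i)\psi(U_{-i}),\qquad a(g)\psi=\int g(z)\psi(z,\cdot)\,\rho(dz).$$

Direct expansion gives

$$c(g)c(h)=-c(h)c(g),\qquad a(g)c(h)+c(h)a(g)=\langle g,h\rangle I. \tag{18}$$

In particular, $c(g)^2=0$ and $\|c(g)\psi\|^2+\|a(g)\psi\|^2=\|g\|^2\|\psi\|^2$. Checking on the basis of determinants shows that $\mathcal N=\sum_{j=1}^Ma(\phi_j)c(\phi_j)$.

Let $\psi=F\omega$ and $\eta=(c(\phi_j)\psi)_{j\le M}$, so that $\|\eta\|^2=\langle\psi,\mathcal N\psi\rangle$. For $\zeta\in(\Lambda^{M+1})^M$, put

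$$\mathcal Q(\zeta)=\frac1{(M+1)!}\int\zeta^TA_U\zeta\;d\rho^{\otimes(M+1)}=\int\|\phi(z)^T\zeta(z,\cdot)\|^2\rho(dz). \tag{19}$$

The second equality follows from the symmetry of the $M+1$ terms of $A_U$.

*Step 1: comparison of $\eta$ with $\mathcal E(F)$.* Fix $U$. Let $w_i=(-1)^i\omega(U_{-i})$ and $v_i=w_i[F(U_{-i})-E(F\mid U)]$, with $v_i=0$ if $w_i=0$. Cofactor expansion gives $\sum_iw_i\phi(z_i)=0$. Together with Lemma 1, this yields

$$\eta(U)=\sum_iv_i\phi(z_i),\qquad \mathcal E(F)=\frac1{(M+1)!}\int\sum_iv_i^2\;d\rho^{\otimes(M+1)}. \tag{20}$$

By the Cauchy–Schwarz inequality, whenever $\mathcal Q(\zeta)<\infty$,

$$\langle\zeta,\eta\rangle^2\le\mathcal E(F)\,\mathcal Q(\zeta). \tag{21}$$

This step does not use $K<\infty$.

*Step 2: a bound for $\mathcal Q(\eta)$.* Let $g_z=\sum_j\phi_j(z)\phi_j$, so that $\|g_z\|^2=g_z(z)=\ell(z)$. Write

$$\psi(z,\cdot)=a(g_z)\psi+\psi_z^\perp.$$

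As a function of $z$, the first term is the orthogonal projection of $\psi(z,\cdot)$ on the span of $\phi_1,\dots,\phi_M$. By the definition of $c$ and by (18),

$$\phi(z)^T\eta(z,\cdot)=\ell(z)\psi-c(g_z)\psi(z,\cdot)=a(g_z)c(g_z)\psi-c(g_z)\psi_z^\perp. \tag{22}$$

The last two terms are orthogonal, because $c(g_z)^2=0$. Hence

$$\|\phi(z)^T\eta(z,\cdot)\|^2\le\ell(z)\big(\|c(g_z)\psi\|^2+\|\psi_z^\perp\|^2\big).$$

Orthonormality of the $\phi_j$ gives $\int\|c(g_z)\psi\|^2\rho(dz)=\|\eta\|^2$. The projection property and (18) give

$$\int\|\psi_z^\perp\|^2\rho(dz)=M\|\psi\|^2-\sum_j\|a(\phi_j)\psi\|^2=\|\eta\|^2.$$

Therefore

$$\mathcal Q(\eta)\le2K\|\eta\|^2. \tag{23}$$

Taking $\zeta=\eta$ in (21) gives $\|\eta\|^2\le2K\mathcal E(F)$. ∎

**Proof of Theorem 2.**

Lemma 2 covers $N=M$. For $N>M$, write $S=B\cup\Gamma$ as in Lemma 1, and let $z$ be the fresh sample. Put $\bar F(B)=E(F(S)\mid B)$, and let $\mathcal E_M$ be the form (6) for size $M$. By Jensen's inequality, and because further conditioning lowers the expected variance,

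$$\mathcal E_M(\bar F)\le E\operatorname{Var}(F(S)\mid B\cup z,\ \Gamma)\le\mathcal E(F). \tag{24}$$

Hence $\operatorname{Var}\bar F\le2K\mathcal E(F)$.

Let $S'$ be $S$ with one member of $\Gamma$ replaced by $z$. The Efron–Stein inequality and the exchangeability of the $m$ samples in $\Gamma\cup z$ give

$$E\operatorname{Var}(F\mid B)\le\frac{m-1}2E(F(S)-F(S'))^2=m\,E\operatorname{Var}(F(S)\mid B,\ \Gamma\cup z)\le m\,\mathcal E(F).$$

Adding the two bounds proves (9).

For the lower bounds, let $F$ indicate that $S$ meets a set $\Omega$, and suppose $p=E_\pi F\in(0,1)$. To change $F$ from 0 to 1, the fresh sample must lie in $\Omega$. So $\mathcal E(F)\le(1-p)\rho(\Omega)$, and $t_{\rm rel}\ge p/\rho(\Omega)$.

If $N=M$ and $\Omega=\{z\}$, this ratio is $\ell(z)$. In general, the number of buffer points in $\Omega$ has mean $\mu=\int_\Omega(\ell+m-1)d\rho$ and second factorial moment at most $\mu^2$. Hence $\mu-\mu^2/2\le p\le\mu$. For nonatomic $\rho$, take $\Omega\subset\{\ell>K-\delta\}$, let $\rho(\Omega)\to0$, and then let $\delta\to0$. ∎

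**Proof of Lemma 3.**

For every matrix $Z\succeq0$,

$$E\log(1+\phi^TZ\phi)\ge K^{-1}\log\det(I+KZ). \tag{25}$$

To see this, diagonalize $Z$ and use concavity of the logarithm with the weights $\phi_j^2/K$, whose sum is at most 1.

Choose $\theta$ so that $\log(1+K/\theta)=\Theta$, and put

$$Y(S)=M\log(K+\theta)-\log\det(A_S+\theta I).$$

Since $\operatorname{tr}A_S\le MK$, we have $0\le Y\le M\Theta$.

By (25) with $Z=(A_S+\theta I)^{-1}$, an arrival raises $\log\det(A_S+\theta I)$ by at least $Y(S)/K$ in expectation. Deleting $z_i$ multiplies the determinant by

$$1-\phi(z_i)^T(A_U+\theta I)^{-1}\phi(z_i)\ge1-\phi(z_i)^TA_U^{-1}\phi(z_i)=p_i.$$

The expected loss in the logarithm is thus at most $-\sum p_i\log p_i\le\log(M+1)$. Iterating,

$$EY(S_t)\le M\Theta e^{-t/K}+K\log(M+1)\le\Theta/50.$$

If $A_S$ has an eigenvalue at most $\theta$, the arithmetic–geometric mean inequality for the other eigenvalues gives $\det(A_S+\theta I)\le2e\theta(K+\theta)^{M-1}$. Then $Y(S)\ge\Theta-2$. Since $\Theta>69$, this has probability at most $1/40$. Otherwise $\det A_S\ge\theta^M\ge e^{-M\Theta}$. ∎

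**Proof of Lemma 4.**

Let $f=\nu/\pi$ and $\delta=D(\nu)-D(\nu P)$. Write $\operatorname{Ent}f=E(f\log f)-Ef\log Ef$. Jensen's inequality and the elementary bound $\operatorname{Ent}f\ge\operatorname{Var}\sqrt f$ give

$$\delta\ge E_\pi\operatorname{Ent}(f\mid U)\ge\mathcal E(\sqrt f). \tag{26}$$

*Step 1: entropy relative to a regularized determinant.* Put $\vartheta=\beta K/n$. Use the orthonormal basis of $\Lambda^M$ indexed by $M$-subsets of the $n$ points. In this basis, $\psi=\sqrt f\,\omega$ has coordinates $\pm\sqrt{\nu(S)}$.

Let $\Pi=[\phi(z)^T\phi(z')/n]$, an $n\times n$ projection. Then $\vartheta^{\mathcal N}$ is the $M$th exterior power of $\Pi+\vartheta(I-\Pi)$. Its diagonal entries $q(S)$ are principal minors, so for admissible $S$,

$$q(S)\le\det(A_S/n+\vartheta I)=\pi(S)\det(I+\beta KA_S^{-1}). \tag{27}$$

Let $G=\operatorname{diag}(\nu/q)$, with zero entries treated by a limit. As in [15], the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices gives

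$$\exp\langle\psi,(\log G+\mathcal N\log\vartheta)\psi\rangle\le\operatorname{tr}e^{\log G+\mathcal N\log\vartheta}\le\operatorname{tr}(G\vartheta^{\mathcal N})=1.$$

Thus $\sum\nu\log(\nu/q)\le\log(1/\vartheta)\langle\psi,\mathcal N\psi\rangle$. By (8), (26) and (27),

$$D(\nu)\le2K\delta\log(1/\vartheta)+E_\nu\log\det(I+\beta KA_S^{-1}). \tag{28}$$

*Step 2: the last term of (28).* Let $S\sim\nu$, and let $S'$ be the next buffer. Then $\delta=E\log[f(S)/Pf(S')]$. Put

$$h(S,S')=1+\beta(M+1)\det A_{S'}/\det A_S.$$

By Jensen's inequality and reversibility,

$$E\log h-\delta\le\log\sum_{S'}(\nu P)(S')\sum_SP(S',S)h(S,S')\le\beta(M+1)^2.$$

The last inequality holds because each of the at most $M+1$ deletions from $U\supset S'$ contributes $\det A_{S'}/\det A_U\le1$ to the mean of the determinant ratio.

In the forward direction, deleting $z_i$ gives $\det A_{S'}/\det A_S=p_i(1+\tau)$, where $\tau=\phi^TA_S^{-1}\phi$ at the fresh sample. For $b>0$ the function $p\log(1+bp)$ is convex. Hence $\sum_ip_i\log(1+bp_i)\ge\log(1+b/(M+1))$. With (25), this gives

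$$E\log h\ge E\log(1+\beta\tau)\ge K^{-1}E_\nu\log\det(I+\beta KA_S^{-1}).$$

Substituting in (28), we obtain $D(\nu)\le R\delta+\beta K(M+1)^2$. Iteration proves (10). ∎

**Proof of Theorem 3.**

*Part 1).* The left side of (11) is $\operatorname{tr}P^{2t}-1$. The eigenvalue $d$ of $\mathcal N$ has multiplicity $\binom Md\binom{n-M}d\le(Mn)^d/d!$. By (8) and the min-max principle, the $i$th smallest eigenvalue of $I-P$ is at least that of $\mathcal N/(2K)$. Since $P\succeq0$,

$$\operatorname{tr}P^{2t}-1\le\sum_{d\ge1}\frac{(Mn)^d}{d!}e^{-dt/K}.$$

*Part 2).* First let $\det A_S\ge e^{-M\Theta}$. Put $n=\lceil(2K)^\alpha\rceil$, where $\alpha$ is a large absolute constant. Form a population $\mathcal P$ of $n$ labeled points, consisting of $S$ and $n-M$ fresh samples. For $\hat A=A_{\mathcal P}/n$,

$$E\|\hat A-I\|_F\le2K^2/n+K/\sqrt n.$$

For large $\alpha$, the event $\|\hat A-I\|_2\le1/(200M)$ therefore has probability at least $0.99$. On this event, $0.99\le\det\hat A\le e$, and the uniform law on $\mathcal P$ has leverage at most $2K$.

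Run the chain from $S$ with uniform draws from $\mathcal P$. Its stationary law is $\pi_{\mathcal P}(B)=\det A_B/(n^M\det\hat A)$. On the event above, the initial relative entropy is at most $M\log n+1+M\Theta$. Apply Lemma 4 with the bound $2K$ and $\beta=10^{-4}/(2K(M+1)^2)$. After $t=O(\alpha^2K\log^22K)$ steps, the relative entropy is at most $2\cdot10^{-4}$. By Pinsker's inequality, the law is within $0.01$ of $\pi_{\mathcal P}$.

Let $\nu_{\mathcal P}$ give mass $\det A_B/(n-M)_M$ to each $M$-subset $B$ of the fresh samples. Then $E\nu_{\mathcal P}=\pi$. On the event above, each point belongs to $B\sim\pi_{\mathcal P}$ with probability at most $2K/n$. Thus every measurable set $\mathcal A$ of buffers satisfies

$$\pi_{\mathcal P}(\mathcal A)\le2KM/n+\nu_{\mathcal P}(\mathcal A)/0.99.$$

Except with probability $t(t+M)/n$, the $t$ labels drawn are distinct and lie outside $S$. In that case the samples drawn are i.i.d. from $\rho$. Consequently, for large $\alpha$,

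$$P^t(S,\mathcal A)\le\frac{\pi(\mathcal A)}{0.99}+0.02+\frac{2KM+t(t+M)}n\le\pi(\mathcal A)+0.05.$$

By Lemma 3, the distance to $\pi$ from every admissible start is then below $1/4$ after $O(K\log^22K)$ steps. After $j$ such periods it is at most $2^{-j}$, by submultiplicativity. ∎

**Proof of Theorem 4.**

Let $F(S)=u_S-\hat u$, which has mean zero by Lemma 1. Norms and forms of vector functions are summed over coordinates. For $0\le\lambda\le1$,

$$\frac1T\sum_{k,k'=1}^T\lambda^{|k-k'|}\le\min\Big(T,\frac2{1-\lambda}\Big)\le\frac4{2/T+1-\lambda}. \tag{29}$$

The integral of the left side against the spectral measure of $F$ is $T\,E\|u^T-\hat u\|^2$.

For $N=M$, Cramer's rule gives $F_j\omega=\psi_j$ wherever $\omega\ne0$, where $\psi_j=c(r)a(\phi_j)\omega$. Hence $E_\pi|F|^2\le M\sigma^2$. By (7), this bound holds for every $N$.

*Part 1).* Let $N=M$. Since $r$ is orthogonal to every $\phi_i$, (18) gives

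$$\zeta_i:=c(\phi_i)\psi_j=-\delta_{ij}\,c(r)\omega,\qquad \mathcal N\psi_j=\psi_j.$$

Also $(c(r)\omega)(z,\cdot)=r(z)\omega-c(r)a(g_z)\omega$, and these two terms are orthogonal. Thus

$$\mathcal Q(\zeta)\le V_j:=E[\phi_j^2(r^2+\sigma^2\ell)].$$

For $G\in L^2(\pi)$, let $\eta=(c(\phi_i)(G\omega))_i$. Then $\langle F_j,G\rangle_\pi=\langle\mathcal N\psi_j,G\omega\rangle=\langle\zeta,\eta\rangle$. By (21),

$$\langle F_j,G\rangle_\pi^2\le V_j\,\mathcal E(G). \tag{30}$$

By (7) and (24), inequality (30) holds for all $N\ge M$.

Taking $G=(\epsilon I+I-P)^{-1}F_j$ gives $\langle F_j,G\rangle_\pi\le V_j$. Let $\epsilon\to0$, apply (29), and sum over $j$. This proves (13).

*Part 2).* Let $U_0=S\sim\pi$, and obtain $U_{j+1}$ by adding a fresh sample to $U_j$. For a function $G$ of $S$, the variables $G^{(j)}=E(G(S)\mid U_j)$ form a reverse martingale. Put $\Delta_j(G)=E|G^{(j)}-G^{(j+1)}|^2$. We claim that

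$$\Delta_{j+1}(G)\le\Delta_j(G)\le\Delta_0(G)=\mathcal E(G). \tag{31}$$

This is the local-to-global argument used in [8]. It suffices to treat scalar $G$. Condition on $U=U_{j+2}$, and let $Q=I-[\phi(z)^TA_U^{-1}\phi(z')]_{z,z'\in U}$, which is a projection. The positions $i,i'$ of the last and second-last samples added have probability proportional to $Q_{ii}Q_{i'i'}-Q_{ii'}^2$. The marginal of $i$ is proportional to $Q_{ii}$.

Write $f(i,i')=G^{(j)}-G^{(j+2)}$, which is symmetric. Then $g(i)=E(f\mid i)=G^{(j+1)}-G^{(j+2)}$ has mean zero. The matrix $[Q_{ii'}^2]$ is positive semi-definite, so $E[g(i)g(i')]\le0$. Therefore

$$2Eg^2=E\big[f\,(g(i)+g(i'))\big]\le\sqrt{Ef^2}\sqrt{2Eg^2}.$$

So $2Eg^2\le Ef^2$. Averaging over $U$ gives $2\Delta_{j+1}\le\Delta_j+\Delta_{j+1}$, which proves (31).

By Lemma 1, $U_j\sim\pi_{N+j}$ and $F^{(j)}=u_{U_j}-\hat u$. The density of $\pi_{N+j}$ depends only on the inputs. Given the inputs, the residuals thus remain independent and centered. By (7),

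$$v_j:=E|F^{(j)}|^2\le\sigma_0^2E\operatorname{tr}A_{U_j}^{-1}\le\frac{M\sigma_0^2}{m+j}. \tag{32}$$

Let $G=((2/T)I+I-P)^{-1}F$, which has mean zero, and put

$$X=\langle F,G\rangle_\pi=\mathcal E(G)+\frac2T\|G\|_\pi^2,\qquad J=\lceil\min(T/2,\,2K+m)\rceil.$$

This identity and Theorem 2 give $\|G\|_\pi^2\le JX$. Expanding $X$ in martingale differences and using (31), we get

$$\sqrt X\le\sum_{j<J}\sqrt{v_j-v_{j+1}}+\sqrt{Jv_J}.$$

Let $H=\sum_{j=1}^{J-1}(m+j)^{-1}$, so that $H\le\log(2+\min(T,2K)/m)$. Cauchy–Schwarz, summation by parts and (32) give

$$\Big(\sum_{j<J}\sqrt{v_j-v_{j+1}}\Big)^2\le(1+H)\sum_{j<J}(m+j)(v_j-v_{j+1})\le M\sigma_0^2(1+H)^2.$$

Also $Jv_J\le M\sigma_0^2$. Hence $X\le M\sigma_0^2(2+H)^2$. By (29), the error is at most $4X/T$, which proves (14).

*Part 3).* We bound $E|F|^2$ along the lines of [4]. Write $S=B\cup\Gamma$, and let $\mathcal B$ be the event $\lambda_{\min}(A_S)<s/2$. For $s$ independent samples with $E(\phi\phi^T)=I$ and $|\phi|^2\le K$, the matrix Chernoff bound [16] gives

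$$\Pr\big(\lambda_{\min}(A_\Gamma)<s/2\big)\le Me^{-s/(8K)}.$$

This event contains $\mathcal B$ and is independent of $B$. By (7) and Jensen's inequality,

$$E(|F|^2;\mathcal B)\le E(|u_B-\hat u|^2;\mathcal B)\le M^2\sigma^2e^{-s/(8K)}.$$

The intensities of $\pi_M$, the positive semi-definiteness of the kernel $(\phi(z)^T\phi(z'))^2$, and Bessel's inequality give

$$E\Big|\sum_{z\in B}\phi r\Big|^2\le E(\ell^2r^2)+|E(\ell\phi r)|^2\le2KV.$$

The independent centered terms from $\Gamma$ add $sV$ to this second moment. Off $\mathcal B$, we have $|F|\le(2/s)|\sum_{z\in S}\phi r|$. Hence

$$E|F|^2\le4(s+2K)V/s^2+M^2\sigma^2e^{-s/(8K)}.$$

For $s\ge24K$, Theorem 2 gives $t_{\rm rel}\le9s/8$. By (29), the error is at most $2t_{\rm rel}E|F|^2/T$, and (15) follows. ∎
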